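# Size and Shape of Minimax Expected Volume Confidence Regions for Affine Parameters of Dominated Convex Models

Claude

*Autonomous unpublished manuscript*

## 1 Summary

We consider $1-\alpha$ confidence regions for $k$ affine functionals of a density, based on $n$ independent observations, when the density is known to lie in a convex set. For every such problem and every $\alpha\le1/2$, we determine the $k$th root of the minimax expected volume up to an absolute constant. It is given by a modulus of continuity with respect to an affinity whose order depends on $k$ and $\alpha$. No Hellinger modulus can serve in its place. The same formula holds when coverage is required on the whole model and volume is assessed on a given convex submodel. Up to the constant, a point mass is least favorable, and a nonrandomized convex region is minimax. Over the whole model, letting the *size* of the region depend on the data gains at most a constant factor on this scale. Letting its convex *shape* depend on the data can gain a factor of order $\sqrt k$, and never more.

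## 2 Introduction

Evans, Hansen and Stark [2005] asked how small a confidence set can be in worst-case expected measure. They reduced the question to finding a least favorable prior, and solved it for a real location parameter with monotone likelihood ratios confined to a short interval. Their solution has three features:

- A point mass is least favorable, so the lower bound of Pratt [1961] is attained.
- The best randomized set is an ordinary interval.
- For the normal mean, fixed-length intervals are only modestly longer.

We ask which of these features survive when the parameter is a vector and the model is nonparametric. Call the $k$th root of the (expected) volume of a region in $\Re^k$ its *radius*. For affine parameters of dominated convex models, the first two features survive up to an absolute constant in radius, with convex sets in place of intervals. The third fails, by a factor that we determine.

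For one functional there is a well developed theory. Donoho and Liu [1991] showed that the Hellinger modulus of continuity, when it behaves like a power, gives the minimax rate over a convex model. Donoho [1994], Juditsky and Nemirovski [2009], and Polyanskiy and Wu [2021] obtained finite-sample constants, including constants for fixed-length intervals. Low [1997] bounded expected length from below by a local modulus. In Gaussian models, Cai and Low [2004] found the order of the best expected length on a convex submodel, and Armstrong and Kolesár [2018] found the best expected length at a point.

For vectors, Brown, Casella and Hwang [1995] minimized expected volume at one value of a normal mean, and Schafer and Stark [2009] approximated minimax regions numerically in parametric problems. General results on point estimation lose logarithmic factors for special convex sets [Juditsky and Nemirovski, 2020], or polynomial factors in sample size for arbitrary convex models [Chen et al., 2024]. We know of no earlier determination of minimax volume for general convex sets of densities with constants free of the dimension.

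### 2.1 The bounded mean

A nonparametric counterpart of the bounded normal mean is the mean $\theta$ of an unknown distribution on the unit ball $B\subset\Re^k$. Write $\ell=\log(1/\alpha)$. We show that the minimax radius, relative to that of $B$, has order

$$\min\left\{1,\ \sqrt{\frac{k+\ell}{kn}}+\frac{\ell}{n}\right\}.\tag{1}$$

### 2.2 Improvements over regions of fixed shape

The analogue of a fixed-length interval is a region $\hat\theta+C$, where $\hat\theta$ is an estimator and $C$ is a nonrandom convex set. Table 1 compares such regions with the best ones for the bounded mean. We show that the factor $\sqrt k$ in its last row is the largest possible in any model considered here. It also occurs at conventional confidence levels, in a problem with missing data.

*Table 1: Order of the radius, relative to $B$, for the bounded mean with $\alpha\le1/16$.*

| Range of $\ell$ | Minimax region | Any fixed convex shape |
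|---|---|---|
| $\ell\le\min(k,\sqrt n)$ | $1/\sqrt n$ | at least $\sqrt{\ell/n}$ |
| $k\le\ell\le n/k$ | $\sqrt{\ell/(kn)}$ | at least $\sqrt{\ell/n}$ |

### 2.3 Outline

§ 3.1 defines the modulus, and § 3.2 shows that it determines minimax expected volume. § 3.3 treats fixed shapes, and § 3.4 the bounded mean. Proofs are in § 4. Appendix A shows that Hellinger distance cannot replace our affinity.

The proofs borrow several ideas. Affinities of unequal order govern tests with unequal error probabilities [Pensia, Jog and Loh, 2024]. Nonnegative statistics with bounded null expectation, chosen to optimize a power utility, appear in Larsson, Ramdas and Ruf [2025]. Averages of Bayes predictive densities are used by Yang and Barron [1999]. Minimax duality is combined with a step-by-step Bayesian analysis by Lattimore and Szepesvári [2019]. Lemma 2 below is modeled on the equivalence theorem of Kiefer and Wolfowitz [1960].

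## 3 Principal Results

### 3.1 Framework, Notation and Assumptions

Let $\mu$ be a sigma-finite measure on a space $\mathcal X$. A *convex model* is a convex set $G$ of pairs $(t,q)$, where $t\in\Re^k$ and $q$ is a probability density with respect to $\mu$. We observe $X=(X_1,\dots,X_n)$, independent with density $q$, and know that $(\theta,q)\in G$. Let $\Theta$ and $\mathcal P$ be the projections of $G$ on its two coordinates.

The graph of any affine map from a convex set of densities into $\Re^k$ is a convex model. This covers moments, values of a smooth or monotone density at $k$ points, and linear functionals of a mixing distribution. We assume no continuity or compactness, and $\theta$ need not be identified. Convexity refers to the densities, so mixtures of normal shifts are included, but a normal shift family by itself is not.

Write $|A|$ for the volume of $A\subset\Re^k$. Throughout, $0<\alpha\le1/2$, and $\Theta$ is bounded with nonempty interior. Other sets $\Theta$ give degenerate problems. If $\Theta$ has no interior, it is itself a region of volume zero. If it has interior and is unbounded, Lemma 1(c) and the argument of § 4.2 show that every confidence region has infinite expected volume.

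A randomized confidence region is a jointly measurable function $d:\Re^k\times\mathcal X^n\to[0,1]$, where $d(t,x)$ is the chance of including $t$ when $X=x$. Define

$$\mathcal D_\alpha=\{d:\ \mathbb E_q\,d(t,X)\ge1-\alpha\text{ for all }(t,q)\in G\},\qquad \mathbb L_p(d)=\mathbb E_p\int d(t,X)\,dt.$$

For a nonempty convex set $\mathcal P_0\subseteq\mathcal P$, the minimax expected volume on $\mathcal P_0$ is

$$\mathbb V(\mathcal P_0)=\inf_{d\in\mathcal D_\alpha}\ \sup_{p\in\mathcal P_0}\mathbb L_p(d).$$

Coverage is always required on all of $G$.

Set

$$\ell=\log(1/\alpha),\qquad \kappa=\max(k,\ell),\qquad \lambda=\frac{\ell}{2\kappa},\qquad \gamma=\frac{1-\lambda}{\lambda},$$

and define the affinity

$$\rho(q,p)=\int q^{1-\lambda}p^{\lambda}\,d\mu.\tag{2}$$

For $p\in\mathcal P$ and $r>0$, the *local set* at $p$ is

$$K_p(r)=\{t:\ (t,q)\in G\text{ for some }q\text{ with }\rho(q,p)^n>e^{-r}\}.$$

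Write $K_p=K_p(\ell)$. The *modulus* is

$$\omega(\mathcal P_0)=\sup_{p\in\mathcal P_0}|K_p|^{1/k}.\tag{3}$$

It involves only densities of a single observation. When $\ell\ge k$, (2) is the Hellinger affinity. At fixed $\alpha$, the exponent $\lambda$ has order $1/k$.

### 3.2 Minimax expected volume

**Theorem 1.** *Let $G$ be a convex model as in § 3.1, with $k,n\ge1$ and $\alpha\le1/2$.*

1. *Every $d\in\mathcal D_\alpha$ satisfies $\mathbb L_p(d)\ge3000^{-k}|K_p|$ at every $p\in\mathcal P$.*
2. *For every nonempty convex $\mathcal P_0\subseteq\mathcal P$, there is a nonrandomized convex confidence region in $\mathcal D_\alpha$ whose expected volume is at most $(90\,\omega(\mathcal P_0))^k$ throughout $\mathcal P_0$.*
3. *There is a nonrandomized convex confidence region in $\mathcal D_\alpha$ that takes finitely many values, each contained in a translate of $90K_p$ for some $p\in\mathcal P$.*

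*In particular,*

$$\frac{\omega(\mathcal P_0)}{3000}\le\mathbb V(\mathcal P_0)^{1/k}\le90\,\omega(\mathcal P_0).\tag{4}$$

**Corollary 1 (Point masses are nearly least favorable).** *Under the same assumptions, there is an absolute constant $C$ such that*

$$\sup_{p\in\mathcal P_0}\inf_{d\in\mathcal D_\alpha}\mathbb L_p(d)\ \le\ \mathbb V(\mathcal P_0)\ \le\ C^k\sup_{p\in\mathcal P_0}\inf_{d\in\mathcal D_\alpha}\mathbb L_p(d).$$

The region in part 3 has radius at most $90\,\omega(\mathcal P)$ for every sample. Over the whole model, therefore, randomization, nonconvexity and variable size together improve the minimax radius by at most an absolute factor.

**Remark.** The constants have not been optimized. The region in part 2 depends on $\mathcal P_0$. The regions come from a minimax theorem, and we do not claim that they can be computed efficiently.

### 3.3 Regions of fixed shape

Let $\mathbb F$ be the infimum of $|C|$ over convex sets $C$ such that $\hat\theta+C$ is a $1-\alpha$ confidence region for some, possibly randomized, estimator $\hat\theta$.

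**Theorem 2.**

1. *In every convex model as in § 3.1, there is a $1-\alpha$ confidence region $\hat\theta+C$ in which $C$ is a nonrandom ellipsoid with $|C|^{1/k}\le620\sqrt k\,\omega(\mathcal P)$. Hence $(\mathbb F/\mathbb V(\mathcal P))^{1/k}$ is at most an absolute constant times $\sqrt k$.*
2. *For every $k$, every $\alpha<1/2$ and every $n\ge k/\alpha$, there is a convex model with identified parameter in which $(\mathbb F/\mathbb V(\mathcal P))^{1/k}\ge\sqrt k/4$.*

Thus the volume problem does not reduce to point estimation in any norm chosen before the data are seen.

### 3.4 The bounded mean

Let $\mathbb S$ be a countable, symmetric, dense subset of the unit sphere that contains the points $(\pm1,\dots,\pm1)/\sqrt k$. Let $\mu$ be the sum of Lebesgue measure on $B$ and counting measure on $\mathbb S$. Let $\mathcal P$ contain all densities with respect to $\mu$, and let $\theta$ be the mean.

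**Theorem 3.** *In this model, for all $k,n\ge1$ and $\alpha\le1/2$, the quantity $(\mathbb V(\mathcal P)/|B|)^{1/k}$ is within absolute constant factors of (1). If $\alpha\le1/16$, then*

$$(\mathbb F/|B|)^{1/k}\ge\tfrac16\min\{1,\sqrt{\ell/n}\}.$$

## 4 Proofs

### 4.1 The local sets

**Lemma 1.** *Let $(t_0,p)\in G$, $p'\in\mathcal P$ and $r>0$.*

(a) *For $0\le w\le1$, we have $wK_p(r)+(1-w)K_{p'}(r)\subseteq K_{wp+(1-w)p'}(r)$. In particular, $K_p(r)$ is convex.*

(b) *For $u\ge1$, we have $K_p(ur)\subseteq t_0+u(K_p(r)-t_0)$.*

(c) *For $0<\delta<1-e^{-r/n}$, we have $t_0+\delta(\Theta-t_0)\subseteq K_p(r)$.*

**Proof.** The function $\rho$ is jointly concave, so $-\log\rho$ is jointly convex. This and the convexity of $G$ give (a). For (b), mix $(t,q)$ with $(t_0,p)$, putting weight $1/u$ on the former, and use $\rho(p,p)=1$. For (c), use $\rho((1-\delta)p+\delta q,p)\ge1-\delta$. □

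Local sets at different densities may have very different shapes. The next lemma shows that one grid is nevertheless adequate for all of them. Fix $\mathcal P_0$ and write $\omega=\omega(\mathcal P_0)$. By Lemma 1(c) and the assumption on $\Theta$, $0<\omega<\infty$.

**Lemma 2.** *There are a compact convex set $E=-E$ and points $t_1,\dots,t_N\in\Theta$ with $\Theta\subseteq\bigcup_i(t_i+E)$, such that the following hold for all $p\in\mathcal P_0$ and $r\ge\ell$.*

(a) *For $b>0$, the set $K_p(r)+bE$ lies in a translate of $(1+b)(r/\ell)K_{p'}$ for some $p'\in\mathcal P_0$.*

(b) *At most $(25r/\ell)^k$ of the points $t_i$ lie in $K_p(r)+E$.*

**Proof.** Choose $p^*\in\mathcal P_0$ such that $K=K_{p^*}$ has $|K|^{1/k}\ge\omega/2$. By Fubini's theorem,

$$\int_K|K\cap(2t-K)|\,dt=2^{-k}|K|^2.$$

So some $t^*$ has $|K\cap(2t^*-K)|\ge2^{-k}|K|$. This intersection is symmetric about $t^*$. Translate it by $-t^*$, shrink it by the factor $4/5$, and let $E$ be the closure. Then $t^*+E\subseteq K$ and $|E|^{1/k}\ge\omega/5$.

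Put $p'=(p+bp^*)/(1+b)$. Lemma 1(a) gives

$$K_p(r)+b(t^*+E)\subseteq(1+b)K_{p'}(r),$$

and Lemma 1(b) then gives (a).

Let $\{t_i\}$ be a maximal subset of $\Theta$ with $t_i-t_j\notin E$ for $i\ne j$. It is finite, the sets $t_i+E$ cover $\Theta$, and the sets $t_i+E/2$ are disjoint. The number of points in (b) is therefore at most

$$\frac{|K_p(r)+\frac32E|}{|E/2|}\le\left(\frac{(5/2)(r/\ell)\,\omega}{\omega/10}\right)^k=(25r/\ell)^k.\qquad\Box$$

### 4.2 Theorem 1: the lower bound

Fix $d\in\mathcal D_\alpha$ and $(t_0,p)\in G$. Let $\beta(t)=\mathbb E_p\,d(t,X)$, so that $\mathbb L_p(d)=\int\beta(t)\,dt$, as in Pratt [1961].

*Suppose $\ell\le k$.* Let $t\in K_p(\ell/4)$, with corresponding density $q$. Write $\rho(q,p)^n$ as an integral over $\mathcal X^n$, split the integrand using $1=d(t,x)+(1-d(t,x))$, and apply Hölder's inequality to each part. This gives

$$\alpha^{1/4}<\rho(q,p)^n\le\beta(t)^\lambda+\alpha^{1-\lambda}\le\beta(t)^\lambda+\alpha^{1/2}.$$

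Since $1-\alpha^{1/4}\ge\alpha^3$ for $\alpha\le1/2$, we obtain $\beta(t)\ge\alpha^{13/(4\lambda)}=e^{-13k/2}$. By Lemma 1(b), $|K_p(\ell/4)|\ge4^{-k}|K_p|$. The claim follows because $4e^{13/2}<3000$.

*Suppose $\ell>k$,* so that $\lambda=1/2$. Let $t\in K_p(\ell/10)$, with corresponding density $q$. Let $(t',q')$ be the midpoint of $(t,q)$ and $(t_0,p)$. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(p\|q')\le\int\frac{(p-q')^2}{q'}\,d\mu\le\int(\sqrt p-\sqrt q)^2\,d\mu=2(1-\rho(q,p))\le\frac{\ell}{5n}.$$

The data processing inequality, applied to the test $d(t',\cdot)$, yields

$$(1-\beta(t'))\,\ell-\log2\le\ell/5.$$

As $\ell>1$, it follows that $\beta(t')\ge1/10$. The points $t'$ fill a set of volume at least $20^{-k}|K_p|$, so $\mathbb L_p(d)\ge200^{-k}|K_p|$. □

### 4.3 Simultaneous tests of convex hypotheses

We use the following form of the minimax theorem of Fan [1953].

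**Theorem 4 (Fan).** *Let $\{R_j\}$ be a family of real, convex, lower semicontinuous functions on a compact convex subset of a Hausdorff topological vector space. Suppose every finite convex combination of the $R_j$ is at most $1$ at some point. Then there is a point at which every $R_j$ is at most $1$.*

Let $\mathcal H_1,\dots,\mathcal H_N$ and $\mathcal P_0$ be nonempty convex sets of densities. Define

$$a_i(p)=\sup_{q\in\mathcal H_i}\rho(q,p),\qquad \Lambda_m=\sup_{p\in\mathcal P_0}\sum_{i=1}^N a_i(p)^{m/(2\lambda)}.$$

Each $a_i$ is concave and lower semicontinuous in $L_1(\mu)$. Let $\mathcal A$ be the closure of

$$\{A\in[0,1]^N:\ \text{for some }p\in\mathcal P_0,\ A_i\le a_i(p)\text{ for all }i\}.$$

It is compact and convex.

The next lemma supplies a test statistic $M_i$ for each hypothesis. Under $\mathcal P_0$, the hypotheses that are not rejected all tend to be close to *one* member of $\mathcal P_0$. That property will control their convex hull.

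**Lemma 3.** *For every $\varepsilon>0$ there are measurable maps $M:\mathcal X^n\to[1,\infty)^N$ and $A:\mathcal X^n\to\mathcal A$ such that*

$$\mathbb E_qM_i\le2\quad\text{for all }i\text{ and all }q\in\mathcal H_i,\tag{5}$$

*and such that $\Psi=\sum_iM_i^{-\gamma}(A_i^n+\varepsilon)^{-1/(4\lambda)}$ satisfies*

$$\mathbb E_p\Psi\le\bar\Lambda\equiv\prod_{m=1}^n(\Lambda_m+\varepsilon)^{1/n}\quad\text{for all }p\in\mathcal P_0.\tag{6}$$

**Proof.** Choose $\delta\in(0,1)$ so small that $\eta=\delta^{1-\lambda}$ satisfies

$$(a+\eta)^{n+1}\le a^n+\varepsilon\quad(0\le a\le1)$$

and

$$\sup_{p\in\mathcal P_0}\sum_i(a_i(p)+\eta)^{m/(2\lambda)}\le\Lambda_m+\varepsilon\quad(1\le m\le n).\tag{7}$$

Then $\Psi\le\psi(M,A)$, where

$$\psi(M,A)=\sum_iM_i^{-\gamma}(A_i+\eta)^{-(n+1)/(4\lambda)}.$$

*Reduction to finite priors.* Each summand of $\psi$ is log-convex. Hence $\psi$ is smooth and convex on the compact convex set $\mathcal Z=[1,1+\delta^{-n}]^N\times\mathcal A$. The measurable maps $\mathcal X^n\to\mathcal Z$ form a convex, weak-star compact subset of $L_\infty(\mu^n)^{2N}$. On it consider the functionals

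$$\mathbb E_qM_i/2\quad(i\le N,\ q\in\mathcal H_i),\qquad \mathbb E_p\psi(M,A)/\bar\Lambda\quad(p\in\mathcal P_0).$$

Those of the first kind are linear and continuous. Those of the second kind are suprema of continuous affine functionals, obtained from tangent planes to $\psi$, so they are convex and lower semicontinuous.

By Theorem 4 it suffices to do the following. Given finitely supported priors $\pi_i$ on $\mathcal H_i$ and $\pi_0$ on $\mathcal P_0$, find a map into $\mathcal Z$ with

$$\mathbb E_{\pi_i}M_i\le2\ \text{ for each }i,\qquad \mathbb E_{\pi_0}\psi(M,A)\le\bar\Lambda.\tag{8}$$

Here $\mathbb E_\pi$ is expectation under the mixture of product distributions determined by $\pi$.

*The test statistics.* Let $q_{i,m}$ and $p_m$ be the predictive densities of $X_m$ given $X_1,\dots,X_{m-1}$, under $\pi_i$ and $\pi_0$ respectively. On histories with marginal density zero, use the prior mean. Convexity gives $q_{i,m}\in\mathcal H_i$ and $p_m\in\mathcal P_0$. Put

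$$b_{i,m}=a_i(p_m)+\eta,\qquad e_{i,m}=\frac1{b_{i,m}}\left(\frac{p_m(X_m)}{q_{i,m}(X_m)+\delta p_m(X_m)}\right)^{\lambda},$$

with $e_{i,m}=0$ if $p_m(X_m)=0$. Then $e_{i,m}\le1/\delta$. Subadditivity of $x\mapsto x^{1-\lambda}$ gives

$$\int(q_{i,m}+\delta p_m)^{1-\lambda}p_m^\lambda\,d\mu\le b_{i,m}.$$

Since $\lambda\gamma=1-\lambda$ and $1+\gamma=1/\lambda$, it follows that

$$\mathbb E_{\pi_i}[e_{i,m}\mid X_1,\dots,X_{m-1}]\le1,\qquad \mathbb E_{\pi_0}[e_{i,m}^{-\gamma}\mid X_1,\dots,X_{m-1}]\le b_{i,m}^{1/\lambda}.\tag{9}$$

Set $U_{i,0}=1$ and $U_{i,m}=U_{i,m-1}^{1-1/m}e_{i,m}$. Then $U_{i,n}=\prod_me_{i,m}^{m/n}\le\delta^{-n}$. By (9), Jensen's inequality and induction, $\mathbb E_{\pi_i}U_{i,n}\le1$. Take

$$M_i=1+U_{i,n},\qquad A_i=a_i(\bar p),\qquad\text{where }\ \bar p=\sum_{m=1}^n\frac{2m}{n(n+1)}\,p_m\in\mathcal P_0.$$

This is a measurable map into $\mathcal Z$, and it satisfies the first part of (8).

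*The bound under $\pi_0$.* Under $\pi_0$ every $e_{i,m}$ is positive almost surely. Set $Y_{i,0}=1$ and

$$Y_{i,m}=Y_{i,m-1}^{1-1/m}\,e_{i,m}^{-\gamma}\,b_{i,m}^{-1/(2\lambda)}.$$

By (9), Hölder's inequality and (7),

$$\mathbb E_{\pi_0}\Big[\sum_iY_{i,m}\,\Big|\,X_1,\dots,X_{m-1}\Big]\le\sum_iY_{i,m-1}^{1-1/m}b_{i,m}^{1/(2\lambda)}\le\Big(\sum_iY_{i,m-1}\Big)^{1-1/m}(\Lambda_m+\varepsilon)^{1/m}.$$

Write $y_m=\mathbb E_{\pi_0}\sum_iY_{i,m}$. Jensen's inequality gives $y_m^m\le y_{m-1}^{m-1}(\Lambda_m+\varepsilon)$, so $y_n\le\bar\Lambda$.

The arithmetic–geometric mean inequality and the concavity of $a_i$ give

$$\prod_{m=1}^nb_{i,m}^{m/n}\le(A_i+\eta)^{(n+1)/2}.$$

Therefore

$$Y_{i,n}=U_{i,n}^{-\gamma}\prod_{m=1}^nb_{i,m}^{-m/(2\lambda n)}\ge M_i^{-\gamma}(A_i+\eta)^{-(n+1)/(4\lambda)}.$$

Summing over $i$ and taking expectations proves the second part of (8). □

### 4.4 Theorem 1: the upper bounds

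Take $E$ and $t_1,\dots,t_N$ from Lemma 2, and define the convex hypotheses

$$\mathcal H_i=\{q:\ (t,q)\in G\text{ for some }t\in t_i+E\}.$$

Because $E=-E$,

$$a_i(p)^n>e^{-r}\quad\text{implies}\quad t_i\in K_p(r)+E.\tag{10}$$

Let $p\in\mathcal P_0$ and $m\le n$. Using (10), Lemma 2(b) and $2\lambda/\ell\le1/k$,

$$\begin{aligned}\sum_ia_i(p)^{m/(2\lambda)}&=\int_0^\infty e^{-y}\,\#\{i:\ a_i(p)^n>e^{-2\lambda ny/m}\}\,dy\\&\le\Big(\frac{25n}{m}\Big)^k\int_0^\infty e^{-y}\max(1,y/k)^k\,dy\ \le\ 2\Big(\frac{25n}{m}\Big)^k.\end{aligned}$$

Apply Lemma 3 with $\varepsilon=e^{-r_0}$, where $r_0=\ell\max(30,|\Theta|^{1/k}/\omega)$. Since $n!\ge(n/e)^n$,

$$\mathbb E_p\Psi\le3(25e)^k\le e^{6k}\qquad(p\in\mathcal P_0).\tag{11}$$

Let $I=\{i:M_i\le4/\alpha\}$, and define the convex region

$$S=\overline\Theta\cap\operatorname{conv}\bigcup_{i\in I}(t_i+E).$$

It takes finitely many values. If $(t,q)\in G$, then $t\in t_i+E$ and $q\in\mathcal H_i$ for some $i$. By (5) and Markov's inequality, $S$ covers $t$ with probability at least $1-\alpha/2$.

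To bound the volume of $S$, put

$$r=\ell\Big(14+\frac{2\log_+\Psi}{\kappa}\Big).$$

For $i\in I$, the definition of $\Psi$ and the inequality $\log(4/\alpha)\le3\ell$ give

$$A_i^n+\varepsilon\ge\Psi^{-4\lambda}(4/\alpha)^{-4(1-\lambda)}\ge e^{2\ell-r}\ge4e^{-r}.$$

Suppose $r\le r_0$. Then $A_i^n>e^{-r}$ for every $i\in I$. These are finitely many strict inequalities, and $A\in\mathcal A$. Hence a single $p\in\mathcal P_0$ has $a_i(p)^n>e^{-r}$ for all $i\in I$. By (10), the convex set $K_p(r)+2E$ contains $S$. By Lemma 2(a),

$$S\text{ lies in a translate of }3(r/\ell)K_{p'}\text{ for some }p'\in\mathcal P_0.\tag{12}$$

If instead $r>r_0$, then $|S|^{1/k}\le|\Theta|^{1/k}\le(r/\ell)\omega$. In both cases, $|S|^{1/k}\le3(r/\ell)\omega$.

Let $W=\log_+(e^{-6k}\Psi)$. By (11), $\mathbb E_pe^W\le2$ for $p\in\mathcal P_0$. Also $r/\ell\le26+2W/k$. Thus

$$\mathbb E_p|S|\le(78\omega)^k\,\mathbb E_pe^{W/13}\le2^{1/13}(78\omega)^k\le(90\omega)^k.$$

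This proves part 2.

For part 3, take $\mathcal P_0=\mathcal P$, and replace $S$ by a fixed single point whenever $\Psi>e^{6k+2\ell}$. By (11), this lowers the coverage probability by at most $\alpha^2\le\alpha/2$. For all other samples, $r\le30\ell\le r_0$, and (12) applies. □

Corollary 1 follows from parts 1 and 2.

### 4.5 Theorem 2

We use three facts from convex geometry; see Schneider [2014].

- *John's theorem.* If $B$ is the centered ellipsoid of least volume containing a compact symmetric set $D$, then there are unit vectors $u_j\in D$ and weights $c_j>0$ with $\sum_jc_ju_ju_j^{T}$ equal to the identity. In particular, $\sum_jc_j=k$.
- *The Rogers–Shephard inequality.* A convex body $C$ satisfies $|C-C|\le4^k|C|$.
- *Urysohn's inequality.* For a bounded convex set $K$, the ratio $(|K|/|B|)^{1/k}$ is at most the average of $\sup_{t\in K}\langle u,t\rangle$ over unit vectors $u$.

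**Proof of part 1.** Let $D$ be the closure of $\bigcup_{p\in\mathcal P}(K_p-K_p)$. A linear change of coordinates multiplies all volumes by the same factor. We may therefore assume that $B$ is the centered ellipsoid of least volume containing $D$. John's theorem and the Cauchy–Binet formula give

$$1=\sum_{|J|=k}\det(u_j:j\in J)^2\prod_{j\in J}c_j\le\frac{k^k}{k!}\max_{|J|=k}\det(u_j:j\in J)^2.$$

So $D$ contains $k$ vectors whose determinant is at least $e^{-k/2}$ in absolute value.

Approximate these by vectors $v_j\in K_{p_j}-K_{p_j}$. Each $K_{p_j}$ contains a translate of the segment $[0,v_j]$. By Lemma 1(a), the local set at $k^{-1}\sum_jp_j$ contains a translate of the parallelepiped $k^{-1}\sum_j[0,v_j]$. Hence $\omega(\mathcal P)\ge e^{-1/2}/k$. Since $|B|^{1/k}\le\sqrt{2\pi e/k}$,

$$|90B|^{1/k}\le90e\sqrt{2\pi k}\,\omega(\mathcal P)\le620\sqrt k\,\omega(\mathcal P).$$

Let $S$ be the region of Theorem 1(3). Choose $\hat\theta\in S$ whenever $S$ is nonempty, and $\hat\theta=0$ otherwise. Then $S\subseteq\hat\theta+90D\subseteq\hat\theta+90B$, so $C=90B$ suffices. □

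**Proof of part 2.** Let $(U,Y)$ have an arbitrary distribution on $\mathbb S\times\{-1,1\}$, with $\mathbb S$ as in § 3.4, and let $\theta=\mathbb E[UY]$. We always observe $U$. Independently of $(U,Y)$, we also observe $Y$ with the known probability $\delta=(1-2\alpha)/(2n)$. This is a convex model, and $\theta$ is identified.

The complete-data mean $n^{-1}\sum_iU_iY_i$ has mean squared error at most $1/n$. By Markov's inequality,

$$\frac1n\sum_{i=1}^n[-U_i,U_i]+\frac1{\sqrt{\alpha n}}B$$

is a $1-\alpha$ confidence region. Urysohn's inequality gives

$$(\mathbb V(\mathcal P)/|B|)^{1/k}\le k^{-1/2}+(\alpha n)^{-1/2}\le2/\sqrt k.$$

Now let $\hat\theta+C$ be a $1-\alpha$ confidence region with $C$ convex. For $u\in\mathbb S$, the point masses at $(u,1)$ and $(u,-1)$ have parameters $u$ and $-u$. The corresponding distributions of the sample differ by at most $n\delta$ in total variation. Under either one, the region contains both $u$ and $-u$ with probability at least $1-2\alpha-n\delta>0$.

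Hence $2u\in C-C$ for every $u\in\mathbb S$, and the closure of $C-C$ contains $2B$. The Rogers–Shephard inequality gives $(|C|/|B|)^{1/k}\ge1/2$. □

### 4.6 Theorem 3

By Theorem 1, the first assertion follows once we evaluate $\omega(\mathcal P)$.

*Upper bound.* Let $p$ have mean $t_0$, and let $q$ have mean $t$, with $\rho(q,p)^n>\alpha$. For a unit vector $u$ and $0<b\le1/10$, put $f(x)=\langle u,x-t_0\rangle$ and $g=1-bf$. Hölder's inequality gives

$$\rho(q,p)\le(\mathbb E_qg)^{1-\lambda}(\mathbb E_pg^{-\gamma})^\lambda.$$

Taking logarithms and using $\lambda\le1/2$,

$$\langle u,t-t_0\rangle\le\frac{2\ell}{bn}+\frac1{\gamma b}\log\mathbb E_pg^{-\gamma}.\tag{13}$$

Now let $u$ be uniform on the sphere. For fixed $x$, the variable $f(x)$ is symmetric, and its even moments are at most those of $\mathcal N(0,4/k)$. Also $g^{-\gamma}\le\exp(\gamma bf+\gamma b^2f^2)$ and $1\le\gamma\le2\kappa/\ell\le3k$. The Cauchy–Schwarz inequality gives

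$$\mathbb E_u\,g(x)^{-\gamma}\le e^{4\gamma^2b^2/k}\,(1-16\gamma b^2/k)^{-1/4}\le e^{12\gamma^2b^2/k}.$$

Average (13) over $u$, and apply Jensen's and Urysohn's inequalities:

$$(|K_p|/|B|)^{1/k}\le\frac{2\ell}{bn}+\frac{24b\kappa}{k\ell}.$$

With $b=\min\{1/10,\ \ell\sqrt{k/(\kappa n)}\}$, the right side is at most $20\ell/n+26\sqrt{\kappa/(kn)}$. The left side is also at most $1$.

*Lower bound.* Lemma 1(c) gives $\omega(\mathcal P)\ge(1-e^{-\ell/n})|B|^{1/k}$.

Next let $p$ be uniform on $\{\pm1/\sqrt k\}^k$, and put $\tau=\min\{1,\sqrt{\kappa/(kn)}\}$. If $q$ is a product distribution on these points with mean in $[-\tau/\sqrt k,\tau/\sqrt k]^k$, then $\mathrm{KL}(q\|p)\le k\tau^2\le\kappa/n$. By Jensen's inequality,

$$-\log\rho(q,p)\le\lambda\,\mathrm{KL}(q\|p),\tag{14}$$

so $K_p$ contains that cube. Thus

$$\omega(\mathcal P)\ge2\tau/\sqrt k\ge\sqrt{2/(\pi e)}\;\tau\,|B|^{1/k}.$$

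Together the two lower bounds have the order (1).

*Fixed shapes.* Let $\alpha\le1/16$ and $s^2=\min\{1/2,\ell/(8n)\}$. For $u\in\mathbb S$, consider the distributions on $\{u,-u\}$ with means $su$ and $-su$. Their Hellinger affinity is $\sqrt{1-s^2}$. The minimum of their $n$-fold product densities therefore has integral at least

$$\tfrac12(1-s^2)^n\ge\tfrac12\alpha^{1/4}>2\alpha.$$

So a $1-\alpha$ region $\hat\theta+C$ sometimes contains both means. As in § 4.5, the closure of $C-C$ contains $2sB$, and

$$(|C|/|B|)^{1/k}\ge s/2\ge\tfrac16\min\{1,\sqrt{\ell/n}\}.\qquad\Box$$

## A The Hellinger modulus

Let $h(r)=\sup_{p\in\mathcal P}|K_p(r)|^{1/k}$, computed with the exponent $1/2$ in place of $\lambda$ in (2). Normal theory suggests that $h(r)$, with $r$ of order $k$, should give the minimax radius. No choice of $r$ depending only on $k$, $n$ and $\alpha$ does so in every convex model.

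**Proposition 1.** *Let $n=k\ge2$ and $\alpha=1/4$. There are an absolute constant $c>0$ and two convex models such that, for every $r>0$, either $h(r)\ge ck^{1/6}\omega(\mathcal P)$ in the first, or $\omega(\mathcal P)\ge ck^{1/6}h(r)$ in the second.*

**Proof.** The first model is that of § 3.4. By § 4.6, $\omega(\mathcal P)$ is at most a constant times $k^{-1/2}|B|^{1/k}$. Lemma 1(c) holds for any exponent, so $r\ge k^{2/3}$ implies $h(r)\ge\frac12k^{-1/3}|B|^{1/k}$.

The second model consists of all distributions on the $2k$ signed coordinate vectors $\pm e_j$, with $\theta$ the mean. Here $\Theta$ is the unit ball of the norm $\|\cdot\|_1$, and $|\Theta|^{1/k}\le2e/k$.

Let $p$ be uniform. For $t\in[-1/k,1/k]^k$, the distribution $q(\pm e_j)=(1\pm kt_j)/(2k)$ has mean $t$, and $\mathrm{KL}(q\|p)\le\log2$. By (14), $t\in K_p$. Hence $\omega(\mathcal P)\ge2/k$.

On the other hand, if the Hellinger affinity of two densities $q$ and $p$ exceeds $e^{-r/k}$, their means differ in $\|\cdot\|_1$ by at most $\|q-p\|_1\le\sqrt{8r/k}$. So $r\le k^{2/3}$ implies $h(r)\le\sqrt8\,k^{-1/6}\cdot2e/k$. □
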